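# Online Stochastic Programming without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online stochastic convex programming problem of Agrawal and Devanur, an algorithm picks one vector from each of $T$ arriving sets so as to maximize a concave function of their average. We remove the concavity assumption and determine which Lipschitz objectives can still be optimized. The answer is given by a geometric parameter $D$ of the objective, which we call its *midpoint dimension*. In both the i.i.d. and the random permutation model, the horizon needed for small regret is linear in $D$, up to factors depending on the accuracy and the norm. When $D$ is insensitive to scale, the optimal average regret is $\tilde\Theta((D/T)^{1/3})$.

There are three main consequences. Every fixed objective has regret $O(T^{-1/2})$ if it is quasi-concave and $\Theta(T^{-1/3})$ otherwise. Mixed-integer convex programs with $k$ integer variables have optimal regret $\tilde\Theta((k/T)^{1/3})$, whatever the range of these variables. The worst objective in dimension $d$ has regret $\Theta((d/T)^{1/3})$ in every norm.

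## 1 Introduction

Online advertising has driven a steady broadening of the allocation problems that can be solved near-optimally under stochastic input. The theory began with budgeted matching [10] and moved to packing linear programs [2, 11, 19]. Agrawal and Devanur [1] then allowed any concave function of the average allocation, together with any convex constraint. They obtained average regret $O(\sqrt{\log d/T})$ for $d$ coordinates under the $L_\infty$ norm.

Many natural objectives are not concave. A publisher may decide at the end of a period which contracts to honor, and pay shortfall penalties only on those. Inventory may be sold in an integral number of packages. Returns may increase with volume, or performance may be measured by a ratio such as conversions per dollar. The method of [1] represents the objective through its Fenchel conjugate, so it does not apply to these cases. We ask whether this is a limit of the method or of the problem: *which objectives can be optimized online, and at what rate?*

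Two difficulties appear without concavity. The first is *commitment*. A mixture of two good solutions may be bad, so the algorithm must choose between them early, on little evidence. The second is *overfitting*. In high dimension, a sample of the requests can admit excellent solutions that are far from anything achievable on the whole input.

We show that one configuration accounts for both. Suppose that $M$ points all have high value, while the convex hull of their pairwise midpoints has low value. The logarithm of the largest such $M$ is the midpoint dimension. It vanishes for concave functions. Every such configuration can be turned into a hard input, and when there is no large configuration, a simple algorithm has low regret.

The algorithm maintains a ball that contains a good achievable point. It repeatedly solves the problem on a fresh sample, restricted to the ball, moves the center a little toward the answer, and shrinks the ball. An individual answer may overfit badly. Its direction is nevertheless reliable, for otherwise independent copies of the answer would yield a forbidden configuration. After polylogarithmically many sample problems, the algorithm steers toward the center with the fast primal-dual rule of [1].

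The paper makes three contributions.

1. It characterizes the objectives for which online stochastic programming has vanishing regret. The characterization is the same for i.i.d. and for randomly permuted input.
2. It shows that the rate $T^{-1/2}$ extends to the quasi-concave objectives and to no others.
3. It gives optimal rates for mixed-integer convex objectives and for arbitrary objectives in dimension $d$, and a dimension-free bound for rank penalties.

The results concern regret. The sample problems are as hard computationally as the offline problem, which may be NP-hard.

### 1.1 Other Related Work

Gupta and Molinaro [16] developed the connection to online learning independently of [1], for linear programs. Balseiro, Lu and Mirrokni [5] allow non-convex rewards for individual requests, but their function of the total consumption is concave. Recent work weakens the stochastic assumptions for resource allocation to a few samples [13, 15]. Particular non-concave objectives have been studied through multiplicative guarantees, for example increasing returns [24] and submodular welfare with budgets [20]. We know of no earlier regret analysis for a general non-concave function of the average in either of our models. Non-convex targets do appear in approachability [7, 26], where the game is fixed and known.

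Several of our tools have precedents.

- Sets whose connecting segments meet a given convex body are the *hiding sets* of Kaibel and Weltge [18]. Lubin, Vielma and Zadik [21] use midpoints to bound the number of integer variables in a formulation. Our parameter is a scale-sensitive relative of these notions, in the spirit of [3], and the parity argument in Section 7 is the one in [21].
- Overfitting of sample optima in high dimension is known from stochastic convex optimization [12, 23], and shrinking the domain between fresh samples is a standard device there [14].
- Our lower bound embeds a stochastic version of the problem of picking a winner [4]. A similar gap between the exponents $1/2$ and $1/3$ occurs in partial monitoring [6].
- Section 8 uses the re-solving rule of Kesselheim et al. [19].

### 1.2 Organization

Section 2 states the problem and the results, and Section 3 collects background. Section 4 treats the simplest case, steering toward a given point. Section 5 gives the general algorithm and Section 6 the lower bound. Section 7 bounds the midpoint dimension in special cases. Section 8 gives the faster rate for quasi-concave objectives.

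## 2 Problem definition and main results

**Definition 1 (Online Stochastic Programming).** We are given a horizon $T$, a norm $\|\cdot\|$ on $\mathbb R^d$, a compact convex set $K$ of diameter at most $1$, and a $1$-Lipschitz function $f:K\to\mathbb R$. At step $t$ a *request* arrives, which is a nonempty compact set $A_t\subseteq K$, and we irrevocably pick $v_t\in A_t$. The aim is to maximize $f(\bar v)$, where $\bar v=\frac1T\sum_t v_t$.

### 2.1 Stochastic Input Models

In the random permutation (RP) model, an unknown list of $T$ requests arrives in uniformly random order. In the IID model, the requests are independent draws from an unknown distribution.

### 2.2 Benchmarks and Performance Measures

Let $\mathrm{OPT}$ be the largest value of $f(\bar v)$ attainable on the realized requests. The average regret is $\mathrm{OPT}-f(\bar v)$, which always lies in $[0,1]$. We write $R_f^{\rm RP}(T)$ and $R_f^{\rm IID}(T)$ for the minimax expected average regret. An IID input is a mixture of RP inputs, so $R_f^{\rm IID}\le R_f^{\rm RP}$. We prove upper bounds for RP and lower bounds for IID, and write $R_f$ in statements that hold for both.

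A constraint $\bar v\in S$, convex or not, fits this definition through a penalty. Write $d(x,S)$ for the distance from $x$ to $S$. Suppose, as in [1], that relaxing the constraint by any $\delta$ raises the optimum by at most $Z\delta$. Then $f-2Z\,d(\cdot,S)$ has the same offline optimum as the constrained problem. Its regret bounds both the loss in $f$ and $Z\,d(\bar v,S)$.

### 2.3 Main Results

Logarithms are natural, and $T_0$ denotes a sufficiently large absolute constant.

**Definition 2 (Midpoint dimension).** For a finite set $W\subseteq K$ with at least two points, let
$$Q(W)=\operatorname{conv}\{(w+w')/2:\ w,w'\in W,\ w\ne w'\}.$$
The set $W$ is *$\gamma$-hiding* if $\max_{Q(W)}f\le\min_W f-\gamma$. Let $M_f(\gamma)$ be the largest size of a $\gamma$-hiding set, or $1$ if there is none. The *midpoint dimension* of $f$ at scale $\gamma>0$ is $D_f(\gamma)=\log M_f(\gamma)$.

The points of a $\gamma$-hiding set are $2\gamma$-separated, so $D_f(\gamma)\le d\log(1+1/\gamma)$.

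The norm enters our upper bounds through a constant $C\ge1$, defined in Section 3.1. It is $1$ for the Euclidean norm, $O(\log d)$ for $L_\infty$, and at most $d+1$ for every norm.

**Theorem 1.** *There is an absolute constant $c_0$ such that the following hold for every $f$.*

*(a) For $\eta\in(0,\frac12]$ and $T\ge c_0\,(D_f(\eta)+C)\log(C/\eta)/\eta^3$,*
$$R_f(T)=O\big(C\eta\log^2(C/\eta)\big).$$
*Algorithm 2 attains this bound and solves $O(C\log(1/\eta))$ sample problems.*

*(b) For $\gamma\in(0,\frac12]$ and $T\ge T_0$,*
$$R_f(T)=\Omega\Big(\frac{\gamma}{\log(1/\gamma)}\,\min\Big\{1,\Big(\frac{D_f(\gamma)}T\Big)^{1/3}\Big\}\Big).$$

Consider any family of Euclidean programs, of unrestricted dimensions. By Theorem 1, its regret tends to zero uniformly **if and only if** $\sup_f D_f(\gamma)<\infty$ for every $\gamma>0$.

For the Euclidean and $L_\infty$ norms, part (a) gives
$$R_f(T)=\tilde O\Big(\gamma+\Big(\frac{D_f(\gamma)+1}{T}\Big)^{1/3}\Big)\quad\text{for every }\gamma>0,\tag{1}$$
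where $\tilde O$ hides powers of $\log(dT)$. To see this, take $\eta$ to be the larger of $\gamma$ and $(c_0(D_f(\gamma)+C)\log(CT)/T)^{1/3}$. If this exceeds $1/2$, the bound is trivial.

The two parts therefore match up to logarithms whenever $D_f$ is $\Omega(D)$ at some constant scale and $\tilde O(D)$ at scale $1/T$, for some $1\le D\le T$. The regret is then $\tilde\Theta((D/T)^{1/3})$. If $D_f(\gamma)$ grows polynomially in $1/\gamma$, the theorem does not identify the exact exponent of $T$.

Recall that $f$ is *quasi-concave* if all the sets $\{f\ge c\}$ are convex.

**Theorem 2.** *If $f$ is quasi-concave, then $R_f(T)=O(\sqrt{C/T})$. Otherwise $R_f(T)=\Theta(T^{-1/3})$ as $T\to\infty$, with constants depending on the program.*

**Theorem 3.** *For any norm on $\mathbb R^d$, let $K$ be its ball of radius $1/2$. For $T\ge T_0$,*
$$\sup_f R_f(T)=\Theta\big(\min\{1,(d/T)^{1/3}\}\big),$$
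*with absolute constants.*

On the cube, then, concave objectives need a horizon of order $\log d$, while general objectives need order $d$. The following two classes avoid this cost.

**Mixed-integer convex objectives.** Let $f(x)=\max_{z\in\mathbb Z^k}g(x,z)$, where $g:K\times\mathbb R^k\to\mathbb R\cup\{-\infty\}$ is concave. Convex constraints and continuous auxiliary variables can be absorbed into $g$. The integer variables need not be bounded.

**Corollary 4.** *If such an $f$ is $1$-Lipschitz in the Euclidean or $L_\infty$ norm and $k\ge1$, then $R_f(T)=\tilde O((k/T)^{1/3})$. For $L_\infty$, $k\le\min\{d,T\}$ and $T\ge T_0$, some such $f$ has $R_f(T)=\Omega((k/T)^{1/3})$.*

**Rank penalties.** Let $K$ be the Frobenius ball of radius $1/2$ in a space of matrices, and let $S\subseteq K$ consist of the matrices of rank at most $k$. Let $f=\frac12(g-d(\cdot,S))$, where $g$ is concave and $1$-Lipschitz.

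**Corollary 5.** *For this objective, $R_f(T)\le\epsilon$ once $T\ge\operatorname{poly}(k/\epsilon)$, regardless of the size of the matrices.*

## 3 Preliminaries

### 3.1 Smooth norms

A norm is *$C$-smooth* if $N(x)=\|x\|^2$ is differentiable and
$$\|x+z\|^2\le\|x\|^2+\nabla N(x)\cdot z+C\|z\|^2\quad\text{for all }x,z.$$
In particular, for every mean-zero random vector $Z$,
$$\mathbb E\|x+Z\|^2\le\|x\|^2+C\,\mathbb E\|Z\|^2.\tag{2}$$

In our theorems, $C$ is any constant for which some $C$-smooth norm $\|\cdot\|_+$ satisfies $\|x\|_+\le\|x\|\le3\|x\|_+$. The following facts are standard [17].

- The $L_q$ norm is $(q-1)$-smooth for $q\ge2$. Taking $q=\max\{2,\log d\}$ handles $L_\infty$.
- For an arbitrary norm, John's theorem gives a Euclidean norm with $|\theta|\le\|\theta\|_*\le\sqrt d\,|\theta|$, where $\|\cdot\|_*$ is the dual norm. The norm dual to $(\|\theta\|_*^2+|\theta|^2)^{1/2}$ is $(d+1)$-smooth, by the duality of strong convexity and smoothness.

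Passing to $\|\cdot\|_+$ and $f/3$ changes regret by a factor of $3$ and does not increase $D_f$. So in upper bounds we assume that the norm itself is $C$-smooth.

### 3.2 Online Learning

**Lemma 1.** *For every $n$ there is a rule that computes $\theta_j$ from $z_1,\dots,z_{j-1}$, with $\|\theta_j\|_*\le1$, such that whenever all $\|z_j\|\le1$,*
$$\Big\|\sum_{j=1}^n z_j\Big\|\le\sum_{j=1}^n\theta_j\cdot z_j+2\sqrt{Cn}.$$

*Proof.* Let $\Phi(x)=(\|x\|^2+Cn)^{1/2}$ and $\theta_j=\nabla\Phi(z_1+\dots+z_{j-1})$. The function $\Phi$ is $1$-Lipschitz, so $\|\theta_j\|_*\le1$. Smoothness and the concavity of the square root give
$$\Phi(x+z)\le\Phi(x)+\nabla\Phi(x)\cdot z+\frac{C}{2\sqrt{Cn}}\quad\text{for }\|z\|\le1.$$
Sum over $j$, using $\Phi(0)=\sqrt{Cn}$ and $\Phi(x)\ge\|x\|$. ∎

### 3.3 Sampling without replacement

Hoeffding's comparison theorem holds in any vector space [25, Proposition A.1.9]. It says that the expectation of a convex function of a sample sum is no larger without replacement than with replacement.

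**Lemma 2.** *Sample $m$ entries without replacement from a list of points of $K$. Let $e$ be the distance between the sample mean and the mean of the list. Then $\mathbb E e^2\le C/m$, and for $u\ge0$,*
$$\Pr\big[e>2\sqrt{C/m}+u\big]\le\exp(-2mu^2).$$

*Proof.* First sample with replacement. Iterating (2) gives the first bound. Apply Lemma 1 to the centered samples $z_j$. Given the past, $\theta_j\cdot z_j$ has mean zero and lies in an interval of length $1$. Hoeffding's lemma gives
$$\mathbb E\exp\big(\lambda(e-2\sqrt{C/m})\big)\le\exp(\lambda^2/(8m))\quad\text{for }\lambda\ge0.$$
Both bounds transfer by the comparison theorem. Now use Markov's inequality with $\lambda=4mu$. ∎

The *body* of requests $X_1,\dots,X_N$ is $P=\frac1N\sum_i\operatorname{conv}X_i$. Its support function $h_P(\theta)=\max_{x\in P}\theta\cdot x$ equals $\frac1N\sum_i h_{X_i}(\theta)$. If $m<N$ requests are deleted, every point of $P$ is within $m/N$ of the body of the rest.

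Let $\hat P$ be the body of a random sample of $m$ requests. For $\|\theta\|_*\le1$, the numbers $h_{X_i}(\theta)$ lie in an interval of length $1$. Hence
$$\mathbb E\exp\big(\lambda(h_{\hat P}(\theta)-h_P(\theta))\big)\le\exp(\lambda^2/(8m)).\tag{3}$$

## 4 Reaching a target point

We begin with the feasibility algorithm of [1], applied to a single point $y\in K$.

**Algorithm 1 (Steering toward $y$ for $N$ steps).** At step $t$, obtain $\theta_t$ from Lemma 1 with $z_s=v_s-y$ for $s<t$. Pick $v_t\in\arg\min_{v\in A_t}\theta_t\cdot v$.

**Lemma 3** (after [1]). *If $N$ requests with body $P$ arrive in random order, then*
$$\mathbb E\Big\|\frac1N\sum_t v_t-y\Big\|\le d(y,P)+4\sqrt{C/N}.$$

*Proof.* Let $p\in P$ be nearest to $y$. Fix one point in the convex hull of each request so that these points average to $p$, and let $p_t$ be the one belonging to $A_t$. Then
$$\theta_t\cdot(v_t-y)\le\theta_t\cdot(p_t-p)+d(y,P).$$
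Given the past, the mean of $p_t$ is the average of the last $N-t+1$ points. Lemma 2 therefore gives $\mathbb E[\theta_t\cdot(p_t-p)]\le\sqrt{C/(N-t+1)}$. Sum over $t$ and apply Lemma 1. ∎

The remaining task is to find a good target. With enough data, a single sample problem suffices.

**Lemma 4.** *For every $K$ and $f$, $R_f^{\rm RP}(T)=O((d/T)^{1/3})$.*

*Proof.* Let $n=\lceil d^{1/3}T^{2/3}\rceil$. We may assume $n\le T/2$. Serve the first $n$ requests arbitrarily, let $y$ maximize $f$ over their body $\hat P$, and steer toward $y$ afterwards.

Let $P$ be the body of all requests. Let $H=\sup_{\|\theta\|_*\le1}|h_{\hat P}(\theta)-h_P(\theta)|$, which is the Hausdorff distance between $\hat P$ and $P$. Translate so that $0\in K$. Each $h_A$ is then $1$-Lipschitz in $\|\cdot\|_*$, and the dual ball has $\delta$-nets of size $(3/\delta)^d$. The comparison theorem and Dudley's entropy bound [25] give
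$$\mathbb EH=O(n^{-1/2})\int_0^1\sqrt{d\log(3/\delta)}\,d\delta=O(\sqrt{d/n}).$$

We have $f(y)\ge\mathrm{OPT}-H$, and $y$ is within $H+n/T$ of the body of the remaining requests. By Lemma 3, the expected regret is at most $2\,\mathbb EH+2n/T+O(\sqrt{C/T})$. Since we may take $C\le d+1$, this is $O((d/T)^{1/3})$. ∎

**Remark 1 (Two options).** If every request has the form $\{u,w\}$, then $h_A(\theta)=\theta\cdot u+(\theta\cdot(w-u))_+$. Symmetrization, the contraction inequality and (2) give $\mathbb EH=O(\sqrt{C/n})$. Taking $n=\lceil C^{1/3}T^{2/3}\rceil$ yields regret $O((C/T)^{1/3})$ for every $f$. The dependence on $D_f$ in Theorem 1 thus comes from requests with many options.

## 5 Online stochastic programming

This section proves Theorem 1(a). We replace the dimension $d$ in Lemma 4 by the midpoint dimension. The samples are now too small for $\hat P$ to be close to $P$, so we locate the target gradually. Set
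$$m=\lceil\eta T\rceil,\qquad\alpha=\frac1{5C},\qquad\ell=\lceil10C\log(1/\eta)\rceil.$$
We may assume $\ell m\le T/2$, since otherwise the claimed bound is at least a constant.

**Algorithm 2 (Online stochastic programming).**

1. Choose any $y_0\in K$ and set $\rho_0=2$.
2. For $j=0,\dots,\ell-1$:
   - Serve the next $m$ requests arbitrarily, and let $\hat P$ be their body.
   - Let $Y$ maximize $f$ over $\{x\in\hat P:\|x-y_j\|\le\rho_j\}$. If this set is empty, let $Y=y_j$.
   - Set $y_{j+1}=y_j+\alpha(Y-y_j)$ and $\rho_{j+1}=(1-\alpha/2)\rho_j+8\eta$.
3. Run Algorithm 1 with target $y_\ell$ on the remaining requests.

Ties are broken by a fixed rule. For the analysis, put
$$M=M_f(\eta),\qquad r=\lceil4C/\eta^2\rceil,\qquad b=\lceil\log_2(r^2/\eta)\rceil,\qquad n=(M+1)^b.$$
Then $b=O(\log(C/\eta))$. For large $c_0$, the assumption on $T$ gives
$$m\eta^2\ge\log n+2\log(1/\eta)+16C.\tag{4}$$

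The first lemma takes the place of Jensen's inequality.

**Lemma 5.** *Any $n$ points of $K$ on which $f\ge c$ have a convex combination $z$ with all weights at most $2^{-b}$ and $f(z)\ge c-b\eta$. Repeated points are allowed.*

*Proof.* Consider $M+1$ points on which $f\ge c$. Either two coincide, or they form a set that is not $\eta$-hiding. In both cases, some convex combination with weights at most $1/2$ has value at least $c-\eta$. Divide the $n$ points into groups of $M+1$ and replace each group by such a combination. Repeat until one point remains, which takes $b$ rounds. ∎

The second lemma says that spread-out combinations of independent sample solutions do not overfit, even if the weights are chosen afterwards.

**Lemma 6.** *Let $\hat P$ be the body of $m$ requests sampled from a list with body $P$. Let $\mathcal B$ be an event of probability at least $\eta$, and let $Y$ be a function of the sample that lies in $\hat P$ on $\mathcal B$. Then there are values $Y_1,\dots,Y_n$ taken by $Y$ on $\mathcal B$ with the following property: every convex combination of them with weights at most $2^{-b}$ is within $3\eta$ of $P$.*

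*Proof.* Draw $Y_1,\dots,Y_n$ independently from the law of $Y$ given $\mathcal B$. By (3), for any fixed $\|\theta\|_*\le1$ and $\lambda\ge0$,
$$\mathbb E\exp\big(\lambda(\theta\cdot Y_i-h_P(\theta))\big)\le\eta^{-1}\exp(\lambda^2/(8m)).\tag{5}$$

Fix distinct indices $i_1,\dots,i_r$. Apply Lemma 1 to $z_j=Y_{i_j}-p_j$, where $p_j\in P$ is chosen with $\theta_j\cdot p_j=h_P(\theta_j)$. The average of the $p_j$ lies in $P$, and $2\sqrt{C/r}\le\eta$. Therefore
$$d\Big(\frac1r\sum_jY_{i_j},P\Big)\le\eta+\frac1r\sum_j\big(\theta_j\cdot Y_{i_j}-h_P(\theta_j)\big).$$
Each $\theta_j$ depends only on the earlier points. Iterating (5) with $\lambda=4m\eta$, the last term exceeds $\eta$ with probability at most $(\eta^{-1}e^{-2m\eta^2})^r$. By (4), this is less than $n^{-r}$. So there is a realization in which every average over $r$ distinct indices is within $2\eta$ of $P$.

Fix this realization, and let $z=\sum_i\omega_iY_i$ with all $\omega_i\le2^{-b}$. Draw $r$ indices independently from $\omega$. They are distinct except with probability $r^22^{-b}\le\eta$, and the corresponding average has expectation $z$. The function $d(\cdot,P)$ is convex and at most $1$ on $K$. Hence $d(z,P)\le3\eta$. ∎

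We can now show that each round makes progress.

**Lemma 7.** *Suppose a round starts with center $y$ and radius $\rho$, and the unseen requests have body $P$. Let $p\in P$ satisfy $\|p-y\|\le\rho-\eta$, and let $y'$ be the next center. With probability at least $1-2\eta$, there is $p'\in P$ such that*
$$f(p')\ge f(p)-(b+4)\eta,\qquad\|p'-y'\|\le(1-\alpha/2)\rho+3\eta.\tag{6}$$

*Proof.* Let $\mathcal G$ be the event $d(p,\hat P)\le\eta$. Lemma 2 with $u=\eta/2$, together with (4), gives $\Pr[\mathcal G]\ge1-\eta$. On $\mathcal G$, the sample solution satisfies
$$Y\in\hat P,\qquad\|Y-y\|\le\rho,\qquad f(Y)\ge f(p)-\eta.$$

Let $\mathcal B$ be the event that $\mathcal G$ holds but no $p'$ satisfies (6). Suppose that $\Pr[\mathcal B]\ge\eta$. Take $Y_1,\dots,Y_n$ from Lemma 6. Lemma 5 gives a combination $z=\sum_i\omega_iY_i$ with
$$f(z)\ge f(p)-(b+1)\eta,\qquad d(z,P)\le3\eta.$$

Let $y_i'=y+\alpha(Y_i-y)$ be the center that $Y_i$ would produce, and draw $I$ from $\omega$. Then
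$$z-y_I'=(1-\alpha)(z-y)-\alpha(Y_I-z).$$
Here $\|z-y\|\le\rho$, while $Y_I-z$ has mean zero and norm at most $2\rho$. By (2) and the choice of $\alpha$,
$$\mathbb E\|z-y_I'\|^2\le\big((1-\alpha)^2+4C\alpha^2\big)\rho^2\le(1-\alpha)\rho^2.$$
So some $i$ has $\|z-y_i'\|\le(1-\alpha/2)\rho$. The point $p'\in P$ nearest to $z$ then satisfies (6) whenever $Y=Y_i$. But $Y$ takes the value $Y_i$ at an outcome in $\mathcal B$, a contradiction. Thus $\Pr[\mathcal B]<\eta$. ∎

**Proof of Theorem 1(a).** Let $P_j$ be the body of the requests unseen after $j$ rounds. We claim that with probability at least $1-2j\eta$, there is $p_j\in P_j$ with
$$\|p_j-y_j\|\le\rho_j-\eta,\qquad f(p_j)\ge\mathrm{OPT}-j(b+8)\eta.$$
For $j=0$, take the average of an optimal offline solution.

For the inductive step, condition on the first $j$ rounds. The unseen requests are still in uniformly random order, so Lemma 7 applies with $p=p_j$. Deleting the new block moves $p'$ to a point $p_{j+1}\in P_{j+1}$ at distance at most $2m/T\le4\eta$. Together with (6), this proves the claim for $j+1$.

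The recursion for the radius gives
$$\rho_\ell\le2e^{-\alpha\ell/2}+16\eta/\alpha\le82C\eta.$$
When $p_\ell$ exists, $f(y_\ell)\ge f(p_\ell)-\rho_\ell$ and $d(y_\ell,P_\ell)\le\rho_\ell$. The arbitrarily served requests move the final average by at most $\ell m/T\le2\ell\eta$. By Lemma 3, the expected regret is at most
$$2\ell\eta+\ell(b+8)\eta+2\rho_\ell+4\sqrt{2C/T}+2\ell\eta=O\big(C\eta\log^2(C/\eta)\big).\qquad∎$$

## 6 Lower bound

This section proves Theorem 1(b). Let $W=\{w_1,\dots,w_M\}$ be a largest $\gamma$-hiding set. We may assume that one exists. Write $Q=Q(W)$ and $c=\min_W f$. For each *label* $a\in\{1,\dots,M\}$, define
$$g_a(s)=\max_{q\in Q}f\big(sw_a+(1-s)q\big),\qquad0\le s\le1.$$
This function is $1$-Lipschitz, with $g_a(0)\le c-\gamma$ and $g_a(1)\ge c$. Spreading effort over several labels is no better than the effort spent on one of them.

**Lemma 8.** *Let $x=\sum_a\omega_aw_a+(1-\sum_a\omega_a)q$ be a convex combination with $q\in Q$. Then either $x\in Q$, or $f(x)\le g_a(s)$ for some $a$ and some $0<s\le\omega_a$.*

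*Proof.* While two weights $\omega_a,\omega_{a'}$ are positive, subtract the smaller from both and put twice that amount on $(w_a+w_{a'})/2\in Q$. At most one positive weight remains, and no weight has increased. ∎

**Proof of Theorem 1(b).** We choose two nearby levels of $f$, and then build an input in which one unknown label can reach the higher level.

*Parameters.* For a small absolute constant $c_1>0$, set
$$M'=\min\{\lceil2M/3\rceil,\lfloor e^{c_1T}\rfloor\},\qquad L=\log M',\qquad\Delta=\tfrac17(L/T)^{1/3},\qquad n=\lceil40\Delta T\rceil.$$
Take $c_1$ small enough and then $T_0$ large enough. Then $M'\ge2$, $L=\Omega(\min\{\log M,T\})$, $\Delta\le1/41$ and $\Delta T\ge1$. In particular $n\le41\Delta T\le T$. We also have
$$4n\Delta^2\le L/2,\qquad T\Delta^2/8\ge L+\log40.\tag{7}$$
The first inequality holds because $164/343<1/2$. The second holds because $T\Delta^2=L/(343\Delta)$, $L\ge\log 2$ and $\Delta\le c_1^{1/3}$.

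*Choosing the levels.* For $\lambda\in[c-\frac34\gamma,\,c-\frac14\gamma]$, let $s_a(\lambda)$ be the least $s$ with $g_a(s)\ge\lambda$. It increases with $\lambda$ and lies in $[\gamma/4,1-\gamma/4]$. Thus $\log\frac{s_a(\lambda)}{1-s_a(\lambda)}$ increases by at most $2\log(4/\gamma)$ over this range of levels.

Divide the range into $J=\lceil120\log(4/\gamma)/\Delta\rceil$ equal intervals. On one of them, say $[\lambda',\lambda]$, the increase averaged over labels is at most $\Delta/60$. By Markov's inequality, at least $M'$ labels have an increase of at most $\Delta/20$. Keep $M'$ of these labels.

For each kept label, put $s_a=s_a(\lambda)$ and $\sigma_a=s_a(1-s_a)$. If $u=\log\frac s{1-s}$, then $ds/du=s(1-s)$, and the logarithm of this derivative is $1$-Lipschitz in $u$. Therefore
$$s_a-s_a(\lambda')\le\frac\Delta{20}e^{\Delta/20}\sigma_a<\frac{\sigma_a\Delta}6.\tag{8}$$
Choose $q_a\in Q$ with $f(s_aw_a+(1-s_a)q_a)=\lambda$.

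*The input.* Pick a kept label $a^*$ uniformly at random. Let $\xi_{ta}\in\{-1,1\}$ be independent, with mean $2\Delta$ for $a=a^*$ and mean $0$ otherwise. Put
$$\tau_{ta}=s_a+\frac{\sigma_a}3(\xi_{ta}-\Delta)\in[\sigma_a/2,\,1],\qquad A_t=\bigcup_{a\text{ kept}}\{sw_a+(1-s)q_a:0\le s\le\tau_{ta}\}.$$
Given $a^*$, the requests are i.i.d. We may let the algorithm observe the signs and name the label $a_t$ that it uses at step $t$.

Let $\mathcal E$ be the event that, for every kept $a$, the average of $\xi_{ta}$ over all $T$ steps is within $\Delta/2$ of its mean. Hoeffding's inequality and (7) give $\Pr[\mathcal E]\ge0.95$. On $\mathcal E$, the averages $\bar\tau_a=\frac1T\sum_t\tau_{ta}$ satisfy
$$s_{a^*}\le\bar\tau_{a^*}\le s_{a^*}+\frac{\sigma_{a^*}\Delta}2,\qquad\bar\tau_a\le s_a-\frac{\sigma_a\Delta}6\quad(a\ne a^*).\tag{9}$$
The offline solution can use $a^*$ throughout, with average parameter exactly $s_{a^*}$. So $\mathrm{OPT}\ge\lambda$ on $\mathcal E$.

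*Early mistakes.* Let $\Pr_0$ be the law under which all signs are unbiased, extending the algorithm to it in the obvious way. Given $a^*=a$, the likelihood ratio of the first $n$ steps has second moment $(1+4\Delta^2)^n$ under $\Pr_0$. By (7), this is at most $\sqrt{M'}$. For $t\le n$, two applications of Cauchy–Schwarz give
$$\Pr[a_t=a^*]\le\frac1{M'}\sum_a\Big(\sqrt{M'}\,{\Pr}_0[a_t=a]\Big)^{1/2}\le(M')^{-1/4}<0.85.$$
The expected number of steps $t\le n$ with $a_t\ne a^*$ is thus at least $0.15n$. With probability at least $0.1$, there are at least $0.05n\ge2\Delta T$ such steps.

*Their cost.* With probability at least $0.05$, this event and $\mathcal E$ both occur. Let $\omega_a$ be $1/T$ times the sum of the parameters $s$ that the algorithm uses with label $a$. Each step with $a_t\ne a^*$ forgoes at least $\sigma_{a^*}/2$. By (9) and (8), every kept label satisfies
$$\omega_a\le s_a-\frac{\sigma_a\Delta}6<s_a(\lambda').$$
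Lemma 8 now gives $f(\bar v)<\lambda'$. Regret is never negative, so its expectation is at least
$$0.05\,(\lambda-\lambda')=\frac{\gamma}{40J}=\Omega\Big(\frac{\gamma\Delta}{\log(1/\gamma)}\Big).$$
Some fixed value of $a^*$ forces at least this regret. ∎

## 7 Midpoint dimension in special cases

**Proof of Theorem 3.** The upper bound is Lemma 4. For the lower bound we use Milman's quotient-of-subspace theorem [22]. It provides a subspace $E\subseteq\mathbb R^d$ and a linear map $U:E\to\mathbb R^{d'}$, with $d'\ge d/2$, such that:

- $|Ux|\le\|x\|$ for all $x\in E$, where $|\cdot|$ is the Euclidean norm;
- every Euclidean unit vector has a preimage of norm at most an absolute constant $c_2$.

Choose $e^{\Omega(d)}$ unit vectors $u_a\in\mathbb R^{d'}$, and at least two, with pairwise inner products at most $1/2$. Put $\beta=1/(2c_2)$, and choose $w_a\in K\cap E$ with $Uw_a=\beta u_a$. Extend $x\mapsto u_a\cdot Ux$ to a functional $\theta_a$ on $\mathbb R^d$ with $\|\theta_a\|_*\le1$.

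The function $f(x)=\max_a\theta_a\cdot x$ equals $\beta$ at each $w_a$ and is at most $3\beta/4$ at each midpoint. Since $f$ is convex, the $w_a$ form a $(\beta/4)$-hiding set. Apply Theorem 1(b). ∎

**Proof of Corollary 4.** Among any $2^k+1$ points, two points $w,w'$ have optimal integer vectors $z,z'$ that agree modulo $2$. Then $(z+z')/2$ is integral, so concavity of $g$ gives
$$f\big((w+w')/2\big)\ge\min\{f(w),f(w')\}.$$
Thus $D_f(\gamma)\le k\log2$ for all $\gamma>0$, and (1) applies.

For the lower bound, take $K=[-\frac12,\frac12]^d$ and
$$f(x)=\frac1k\sum_{j\le k}|x_j|=\max_{z\in\mathbb Z^k}\frac1k\sum_{j\le k}\min\{x_j+z_j,\ 1-z_j-x_j\}.$$
There are $e^{\Omega(k)}$ vertices of $K$, and at least two, that pairwise differ in at least $k/4$ of the first $k$ coordinates. The convex function $f$ equals $1/2$ at these vertices and is at most $3/8$ at their midpoints. Hence $D_f(1/8)=\Omega(k)$, and Theorem 1(b) applies. ∎

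For rank penalties we use a criterion that generalizes the existence of a supergradient. Its proof is a standard energy increment.

**Lemma 9.** *Let the norm be Euclidean. Suppose that for each $y\in K$ there is an orthogonal projection $\Pi$, of rank at most $q$, such that $f(x)\ge f(y)+\gamma$ implies $|\Pi(x-y)|\ge\gamma/2$. Then $D_f(\gamma)=O((q+1)/\gamma^2)$ for $\gamma\le 1/2$.*

*Proof.* Let $W$ be $\gamma$-hiding. The mean $y$ of any subset $V\subseteq W$ with $|V|\ge2$ lies in $Q(W)$. Take a $\frac12$-net of the unit sphere in the range of the corresponding $\Pi$, with at most $5^q$ points. Each $x\in V$ satisfies $\theta\cdot(x-y)\ge\gamma/4$ for some $\theta$ in the net. So $V$ splits into at most $5^q$ parts, each with mean at distance at least $\gamma/4$ from $y$.

Starting from $W$, split every non-singleton part in this way, for $t=\lfloor32/\gamma^2\rfloor+1$ rounds. For a uniformly random point of $W$, the means of its successive parts form a martingale in $K$. Its increments are orthogonal, so their expected squared lengths sum to at most $1$.

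If $|W|\ge2\cdot5^{qt}$, at least half of the points never reach a singleton part. The sum is then at least $t\gamma^2/32>1$, a contradiction. ∎

**Proof of Corollary 5.** Fix $y\in K$ and put $R=\lceil256k/\gamma^4\rceil$. Write $y=y_1+y_2$, where $y_1$ consists of the top $R$ terms of a singular value decomposition. Let $E_0$ be the space of matrices whose row and column spaces lie in those of $y_1$. It has dimension at most $R^2$ and is orthogonal to $y_2$.

Let $\Pi$ project onto $E_0\oplus\mathbb Ry_2$ if $|y_2|\ge\gamma/8$, and onto $E_0$ otherwise. In both cases $|\Pi y-y|\le\gamma/8$.

If $x'\in S$, its projection onto $E_0$ also lies in $S$. When $|y_2|\ge\gamma/8$, its component along $y_2$ has length at most
$$\frac{\|x'\|_{\rm nuclear}\,\|y_2\|_{\rm op}}{|y_2|}\le\frac{\sqrt k}2\cdot\frac1{2\sqrt R}\cdot\frac8\gamma\le\frac\gamma8.$$
It follows that $d(\Pi x,S)\le d(x,S)+\gamma/8$ for every $x$.

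Now suppose $f(x)\ge f(y)+\gamma$. Then one of two cases holds.

- If $d(x,S)\le d(y,S)-\gamma$, then $|\Pi(x-y)|\ge d(\Pi y,S)-d(\Pi x,S)\ge3\gamma/4$.
- If $g(x)\ge g(y)+\gamma$, then $\theta\cdot(x-y)\ge\gamma$, where $\theta$ is a supergradient of $g$ at $y$ of norm at most $1$.

After adding $\theta$ to the range of $\Pi$, Lemma 9 applies with $q=R^2+2$. Hence $D_f(\gamma)=O(k^2/\gamma^{10})$, and Theorem 1(a) finishes the proof. ∎

**Remark 2 (The convex hull is needed).** For $k=1$, the matrices $\frac12e_ie_i^\top$ lie in $S$, and all their pairwise midpoints are at distance $1/4$ from $S$. There can be arbitrarily many of them, although the regret is dimension-free. So testing only the midpoints in Definition 2 would not give a characterization.

## 8 Stronger bounds for quasi-concave functions

A quasi-concave objective allows solutions to be mixed, but guarantees only the worst of their values. We therefore re-solve as in [19], with an optimistic target at each step. Put $\rho_t=\sqrt{C/T}\,(T/t)^{3/4}$.

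**Algorithm 3 (Quasi-concave objectives).** At step $t$, shuffle $A_1,\dots,A_t$ uniformly at random. Give the shuffled list to a deterministic solver for
$$\max\Big\{f(y):\ y\in K,\ x_s\in A_s\ (s\le t),\ \Big\|y-\frac1t\sum_{s\le t}x_s\Big\|\le\rho_t\Big\}.$$
Pick the vector that the solver assigns to $A_t$.

**Proof of Theorem 2.** Suppose first that $f$ is quasi-concave. Let $y_t$ be the solver's point $y$ at step $t$, and let $u_t$ be the average of its vectors $x_s$.

Give the requests distinct identities and expose the process backward in time. Condition on the identities arriving after step $t$ and on the shuffled lists of identities used at steps $t,\dots,T$. This fixes the solution at step $t$, while the current request is uniform among the first $t$. So the vectors $v_t-u_t$ are backward martingale differences of norm at most $1$. By (2),
$$\mathbb E\Big\|\bar v-\frac1T\sum_ty_t\Big\|\le\sqrt{C/T}+\frac1T\sum_t\rho_t\le5\sqrt{C/T}.\tag{10}$$

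Fix an optimal offline solution, with average $x^*$. Let $e_t$ be the distance from $x^*$ to the average of this solution over the first $t$ arrivals. Moving from that average toward $x^*$ by at most $\rho_t$ gives a feasible $y$. Hence $f(y_t)\ge\mathrm{OPT}-(e_t-\rho_t)_+$, and quasi-concavity gives
$$f\Big(\frac1T\sum_ty_t\Big)\ge\mathrm{OPT}-\max_t(e_t-\rho_t)_+.\tag{11}$$

The prefix averages form a backward martingale. Doob's inequality and Lemma 2 give
$$\mathbb E\max_{t\ge n}e_t^4=O(\mathbb Ee_n^4)=O(C^2/n^2).$$
Since $(e-\rho)_+\le e^4/\rho^3$, the steps $n\le t<2n$ contribute at most
$$O\Big(\frac{C^2}{n^2\rho_n^3}\Big)=O\big(\sqrt{C/T}\,(n/T)^{1/4}\big)$$
to the expected maximum in (11). Summing over powers of two $n\le T$ gives $O(\sqrt{C/T})$. Together with (10), this proves the first statement.

Now suppose that $f$ is not quasi-concave. Then there are a level $c$ and a segment such that $f\ge c$ at both endpoints and $f<c$ somewhere between them. Take a maximal open subinterval on which $f<c$. Its two endpoints have value $c$ and its midpoint has smaller value, so they form a $\gamma$-hiding set for some $\gamma>0$. Theorem 1(b) gives $R_f(T)=\Omega(T^{-1/3})$, and Lemma 4 gives the matching upper bound. ∎
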